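\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Critical Missing Rates for Flow Matching on Its Own Completions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching on incomplete data is exact when the missing coordinates are drawn from their true conditional law. We determine how far this survives when they are drawn from the model being trained, which is the only mechanism-free way to extend the flow matching gradient to incomplete records without bias. Unlike EM, the procedure can move away from the truth with infinite data, a correct model and exact conditional sampling. Under missing completely at random (MCAR), we give a formula for the critical fraction of incomplete records below which every regular model is stable. For Gaussian data with condition number $\kappa$, its worst-case value is exactly $4\kappa^{1/4}/(1+\kappa^{1/4})^2$. Above that value a one-parameter location model diverges to infinity, for any number of completions. For all log-concave data with condition number $\kappa$, the critical fraction is at least $\frac12\kappa^{-1/4}$, whatever the dimension and model size. Under missing at random (MAR) no positive rate is safe: on standard normal data, every regular model can be destabilized by adding one parameter.
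\end{abstract}

\section{Introduction}

Flow matching trains a generative model by regressing a velocity field on noisy copies of the data \cite{lipman,albergo}. Khan, Nahim and Ju \cite{knj} adapt it to incomplete records by sampling the missing coordinates from a completion model and applying the usual loss to the result. They prove that oracle completions reproduce the complete-data objective and gradient, and that a single completion per record reproduces the complete-data variance. They also show that learning the completion model by self-supervised masking can be biased under MAR, and they remove this bias with inverse-probability weights.

Those guarantees hold the completion model fixed. Their paper closes by asking for a theory in which the completion model and the field are estimated jointly, over a whole training trajectory. There is a natural candidate. A generator defines its own conditional laws, so it can fill in its own training data. We call this \emph{self-completion}. It needs no propensities, and it supplies oracle completions once the model is correct. With the log-likelihood as the loss it is the EM algorithm \cite{dlr}, for which the truth is locally attracting as long as the probability of a complete record is bounded below.

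We show that flow matching does not inherit this property, and we locate the point of failure. The reason is geometric. To first order, completion acts on errors of the model as a projection. This projection is orthogonal in the Fisher metric, so it cannot enlarge an error as the likelihood measures it. Flow matching measures errors in a different metric, in which the projection is oblique. An error can then return from the completion step larger than it went in. Table~\ref{tab} summarizes the consequences.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
data & mechanism & worst-case critical rate & result\\
\midrule
any fixed law & MCAR & $2/(1+\Gamma)$ & Thm.~\ref{thm:rate}\\
Gaussian, condition number $\kappa$ & MCAR & $4\kappa^{1/4}/(1+\kappa^{1/4})^2$ & Thms.~\ref{thm:kappa}, \ref{thm:div}\\
log-concave, condition number $\kappa$ & MCAR & between $\frac12\kappa^{-1/4}$ and $4\kappa^{-1/4}$ & Thms.~\ref{thm:kappa}, \ref{thm:div}\\
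arbitrarily close to $\N(0,I_2)$ & MCAR & $0$ & Prop.~\ref{prop:near}\\
$\N(0,I_2)$ & MAR & $0$ & Thm.~\ref{thm:mar}\\
\bottomrule
\end{tabular}
\caption{The rate of incomplete records below which self-completion is stable for every regular model. Here $\Gamma$ is the norm of the completion projection in the flow matching metric. For EM every entry would be $1$.}
\label{tab}
\end{table}

\noindent\textbf{Contributions.}
\begin{itemize}
\item We find the exact critical rate under MCAR and evaluate its worst case, exactly for Gaussian data and within a factor of eight for log-concave data. The key step is a dimension-free comparison of the flow matching metric with a Sobolev norm of order $-1/2$.
\item We construct a two-dimensional example that diverges globally above this rate. More completions, larger batches and smaller steps do not help.
\item We prove that under MAR no mechanism-free extension of the flow matching gradient is both unbiased and stable for all models, at any positive rate. This covers every bounded time density, and also the conditional loss used for the completion model in \cite{knj}.
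\end{itemize}

\section{Related Work}

\noindent\textbf{Generative models trained on their own completions.}
Many methods alternate between reconstructing corrupted data and refitting a diffusion or interpolant model \cite{rozet,bai,diffem,modi,kholkin}. The analysis of DiffEM \cite{diffem} gives monotone improvement up to the Kullback--Leibler error of each refit. In a finite-dimensional model the completed data generally leave the model class, so that error need not vanish even when the class contains the truth. Our examples show that such a refit can reverse the direction of training. Our stability bounds need no assumption on refit error.

\noindent\textbf{Estimating equations with missing data.}
Replacing a complete-data estimating function by its conditional expectation is a classical extension of EM \cite{elashoff}. The closest earlier work is by Uehara, Matsuda and Kim \cite{umk}, who apply it to score matching. They derive the linearized iteration, note that it is difficult to prove its spectral radius is below one, and observe convergence in experiments. Lemma~\ref{lem:lin} is the flow matching analogue of their linearization, and Remark~\ref{rem:sm} shows that their condition can fail. M-estimators other than maximum likelihood are known to be generally biased under MAR \cite{frahm}. The failure studied here remains after that bias has been removed. Proposition~\ref{prop:forced} is an elementary instance of the semiparametric theory of MAR models \cite{rrz,vdv}, and we do not claim it as new.

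\noindent\textbf{Analytic tools.}
Relating Gaussian denoising of a log-concave law to the spectrum of its Laplacian is an idea of Klartag and Putterman \cite{kp} and Klartag and Lehec \cite{kl}. We use a two-sided version integrated over noise levels. The MAR example is modeled on the classical fact that cutting a function off at a point is unbounded on $H^{1/2}$ and its dual \cite{lm}.

\section{Preliminaries and Problem Setup}

Let $X\sim p^\star$ have a positive density on $\R^d$, $d\ge2$, and finite moments of all orders. Independently draw $X_0\sim\N(0,I_d)$ and a time $T$ with density $w$ on $(0,1)$. Throughout, $s=1-t$ and $X_t=sX_0+tX$. Flow matching regresses a target $U$ on an input $S$. For the \emph{joint loss},
\[
U=X-X_0,\qquad S=(T,X_T).
\]
The \emph{ordinary loss} is the joint loss with $w\equiv1$. The \emph{conditional loss}, used to train completion models, also draws an independent nonempty block $A\subseteq[d]$ and takes $U=(X-X_0)_A$ and $S=(A,T,X_{-A},(X_T)_A)$.

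\paragraph{Models.}
A model is a family of laws $p_\theta=r_\theta\,p^\star$, $\theta\in\R^k$, with $r_\theta>0$ and $r_0=1$. Thus the true parameter is $0$. Each law carries its exact field and the corresponding endpoint loss,
\[
v_\theta(S)=\E_\theta[U\mid S],\qquad g_\theta(x)=\E\big[|v_\theta(S)-U|^2\,\big|\,X=x\big].
\]
Here $\E_\theta$ takes $X\sim p_\theta$, and $\E=\E_0$. We call the model \emph{regular} if two conditions hold. First, for each $q<\infty$ there is a neighborhood of $0$ on which $\theta\mapsto r_\theta$ is $C^1$ into $L^q(p^\star)$ and $1/r_\theta$ is bounded in $L^q(p^\star)$. Second, the scores $f_i=\partial_ir_\theta|_{\theta=0}$ are linearly independent. The scores lie in
\[
\F=\Big\{f\in\textstyle\bigcap_{q<\infty}L^q(p^\star):\ \E f(X)=0\Big\}.
\]

\paragraph{Incomplete observations.}
We observe $O=(\Lambda,X_\Lambda)$, where $\Lambda\subseteq[d]$ is random. Under MAR, $\mathbb P(\Lambda=\lambda\mid X=x)=\pi_\lambda(x_\lambda)$ for every $\lambda$. Under MCAR each $\pi_\lambda$ is constant. A mechanism has \emph{rate at most $\eta$} if $\pi_{[d]}\ge1-\eta$ everywhere. We write
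\[
\Pi_\lambda f=\E[f(X)\mid X_\lambda],\qquad Mf=\sum_\lambda\pi_\lambda\,\Pi_\lambda f .
\]

\section{Self-Completed Flow Matching}
\label{sec:self}

Self-completion runs Algorithm~1 of \cite{knj} with completions drawn from the current conditional law $p_\theta(\cdot\mid X_\Lambda)$. As there, the completions are treated as data and are not differentiated. The expected gradient is
\begin{equation}\label{eq:G}
G(\theta)=\E\big[\psi^{\rm self}_\theta(O)\big],\qquad
\psi^{\rm self}_\theta(\lambda,x_\lambda)=\E_\theta\big[\nabla_\theta g_\theta(X)\mid X_\lambda=x_\lambda\big],
\end{equation}
and population training is the flow $\dot\theta=-G(\theta)$.

\medskip
\noindent\textbf{1) Self-completion is the only unbiased mechanism-free rule.}
A \emph{mechanism-free rule} assigns to each record an expected gradient $\psi_\theta(\lambda,x_\lambda)\in L^1(p_\theta)$ that does not depend on the mechanism and equals $\nabla_\theta g_\theta(x)$ on complete records. It may mask, impute, reweight or discard incomplete records. It is \emph{unbiased} if $\E_\theta\psi_\theta(O)=0$ for every $\theta$ near $0$ and every MAR mechanism of rate at most $\eta$. In words, a correct parameter is always stationary.

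\begin{proposition}[Uniqueness]\label{prop:forced}
For a regular model and any $\eta\in(0,1)$, a mechanism-free rule is unbiased if and only if $\psi_\theta=\psi^{\rm self}_\theta$ almost everywhere, for every $\theta$ near $0$.
\end{proposition}

Every instability below is therefore shared by all unbiased mechanism-free rules.

\medskip
\noindent\textbf{2) One bilinear form governs training near the truth.}
Define
\[
Df=\Cov\big(f(X),U\mid S\big),\qquad \B(f,f')=\E[Df\cdot Df'],\qquad \B(f)=\B(f,f).
\]

\begin{lemma}[Linearization]\label{lem:lin}
For either loss, every regular model and every MAR mechanism, $G$ is continuous near $0$ and
\[
G(\theta)=2J\theta+o(|\theta|),\qquad J_{ij}=\B(f_i,Mf_j).
\]
If $f\in\F$ is outside the span of the scores, the model extends to a regular model with one more parameter, whose new score is $f$. This includes the case $k=0$.
\end{lemma}

We call the model \emph{stable} if $\theta^\top J\theta>0$ for all $\theta\neq0$. Then $|\theta|$ decays exponentially along every trajectory started near $0$. We call it \emph{unstable} if $J$ has a negative eigenvalue. Then $0$ is Lyapunov unstable \cite[Ch.~13]{cl}, and when $k=1$ every nearby nonzero parameter moves away from $0$.

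\begin{lemma}[Flow matching metric]\label{lem:metric}
For the joint loss with any time density, $\B$ is an inner product on $\F$. For the ordinary loss and $f\in\F$,
\begin{equation}\label{eq:metric}
\B(f)=\frac12\int_0^\infty\|Q_\sigma f\|_{L^2}^2\,d\sigma,\qquad Q_\sigma f=\E[f(X)\mid X+\sigma X_0].
\end{equation}
\end{lemma}

So the ordinary loss weights an error by the amount of noise it survives. Proofs for this section are in Appendix~\ref{app:self}.

\section{Critical Rates and Divergence}
\label{sec:rates}

\noindent\textbf{1) Under MCAR the critical rate is a projection norm.}
For the joint loss, let
\[
\Gamma=\max_{\varnothing\ne\lambda\subsetneq[d]}\ \sup_{0\ne f\in\F}\sqrt{\frac{\B(\Pi_\lambda f)}{\B(f)}}\in[1,\infty],
\qquad
\eta^\star(p^\star)=\frac{2}{1+\Gamma}.
\]

\begin{theorem}[Critical rate]\label{thm:rate}
Consider the joint loss with any time density. If $\eta<\eta^\star(p^\star)$, every regular model is stable under every MCAR mechanism of rate at most $\eta$. If $\eta^\star(p^\star)<\eta<1$, some regular one-parameter model is unstable under an MCAR mechanism of rate $\eta$.
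\end{theorem}

The proof is in Appendix~\ref{app:rate}. The substantive question is the size of $\Gamma$.

\medskip
\noindent\textbf{2) The fourth root of the condition number sets the scale.}
Write
\[
\eta_\kappa=\frac{4\kappa^{1/4}}{(1+\kappa^{1/4})^2}\le4\kappa^{-1/4}.
\]

\begin{theorem}[Stability for log-concave data]\label{thm:kappa}
Consider the ordinary loss. Let $p^\star=e^{-V}$ with $V\in C^2$ and $\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$ for some $\alpha>0$. Then
\[
\eta^\star(p^\star)\ge\frac{2}{1+3\kappa^{1/4}}\ge\tfrac12\kappa^{-1/4}.
\]
If $p^\star$ is also Gaussian, then $\eta^\star(p^\star)\ge\eta_\kappa$.
\end{theorem}

Only the true law is assumed log-concave or Gaussian. The model is any regular family through it. The proof, in Appendix~\ref{app:kappa}, shows that
\begin{equation}\label{eq:sob}
\frac{\pi}{36}\langle f,L^{-1/2}f\rangle\le\B(f)\le\frac\pi4\langle f,L^{-1/2}f\rangle,
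\qquad L=-\Delta+\nabla V\cdot\nabla ,
\end{equation}
with inner products in $L^2(p^\star)$. The projection $\Pi_\lambda$ has norm $1$ on $L^2$ and at most $\sqrt\kappa$ on the Sobolev space of order $-1$. By \eqref{eq:sob}, flow matching lies halfway between the two.

\medskip
\noindent\textbf{3) Above the critical rate a Gaussian location model diverges.}

\begin{theorem}[Global divergence]\label{thm:div}
For every $\kappa>1$ there are a $2\times2$ covariance $\Sigma$ with condition number $\kappa$ and a vector $b$ such that the following holds for $p_\theta=\N(\theta b,\Sigma)$, the ordinary loss and every MCAR mechanism. For all $\theta\in\R$,
\[
G(\theta)=\pi(1-\mu)\,\theta,\qquad \mu\ge\pi_{\{1\}}/\eta_\kappa ,
\]
with equality if $\{1\}$ is the only incomplete pattern. If $\pi_{\{1\}}>\eta_\kappa$ and $\theta_0\neq0$, then:
\begin{enumerate}
\item[(i)] Alternating completion with an exact population refit gives $\theta_n=\mu^n\theta_0$, with $\mu>1$.
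\item[(ii)] Stochastic gradient descent on fresh records has $\E\,W_2(p_{\theta_n},p^\star)\to\infty$. This holds for every batch size, every number $K$ of completions, and all deterministic positive step sizes with infinite sum.
\end{enumerate}
\end{theorem}

Hence the Gaussian bound in Theorem~\ref{thm:kappa} is exact, and the log-concave bound is optimal within a factor of eight. Appending independent, always observed standard normal coordinates gives the same conclusion in every dimension. For example, $\eta_{81}=3/4$ and $\eta_{10^4}=40/121$. If entries are hidden independently with probability $\rho$, divergence occurs once $\rho(1-\rho)>\eta_\kappa$. When $\mu=1$, the function $G$ vanishes identically, so no other method of solving $G(\theta)=0$ can identify the truth. The proof is in Appendix~\ref{app:div}.

\begin{remark}[Finite samples]\label{rem:finite}
On a fixed sample containing a complete record, the refit is $\theta\mapsto\hat\mu\theta+\xi$. Here $\hat\mu$ is $\mu$ evaluated at the empirical pattern frequencies, and $\xi$ is a nondegenerate Gaussian given the patterns. If $\hat\mu>1$, the iteration diverges almost surely even when started at the truth. If $\hat\mu<1$, its limit has conditional variance $\Var(\xi)/(1-\hat\mu)^2$, which blows up at the threshold. So the variance transfer of \cite[Thm.~5.1]{knj} does not extend to this jointly trained parameter.
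\end{remark}

\medskip
\noindent\textbf{4) Whitening and changing the time density do not restore stability.}
Whitening makes Gaussian data safe under MCAR, since $\eta_1=1$. This protection is lost under arbitrarily small changes of the density.

\begin{proposition}[Nearly normal data]\label{prop:near}
Fix any time density for the joint loss and any $\varepsilon,\eta>0$. Let $\gamma$ be the $\N(0,I_2)$ density. There is a smooth density $p^\star$ with uncorrelated standard normal coordinates such that $|p^\star/\gamma-1|\le\varepsilon$ everywhere and $\eta^\star(p^\star)<\eta$.
\end{proposition}

The proof is in Appendix~\ref{app:near}.

\medskip
\noindent\textbf{5) Under MAR every positive rate is too large.}
Now take independent standard normal coordinates, and hide the second with probability $\eta$ whenever the first is positive:
\begin{equation}\label{eq:mar}
X=(Y,Z)\sim\N(0,I_2),\qquad \pi_{\{1\}}(y)=\eta\,\mathbf 1\{y>0\},\qquad \pi_{\{1,2\}}=1-\pi_{\{1\}}.
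\end{equation}

\begin{theorem}[Instability under MAR]\label{thm:mar}
Let $w$ be any bounded time density and let $\eta\in(0,1)$. Use the joint loss, or a conditional loss with $\mathbb P(A=\{1\})>0$. Under \eqref{eq:mar}, every regular model is contained in an unstable regular model with one more parameter. For the joint loss, there is a step function $a$ for which the linear regression model
\[
Y\sim\N(0,1),\qquad Z\mid Y\sim\N\big(\theta\,a(Y),1\big)
\]
is already unstable.
\end{theorem}

The proof is in Appendix~\ref{app:mar}. The statistical problem here is easy. Weighting complete records by $1/\pi_{\{1,2\}}\le1/(1-\eta)$ recovers the complete-data objective exactly. By Proposition~\ref{prop:forced} and Theorem~\ref{thm:mar}, no mechanism-free rule can take the place of these weights for all models. In this sense the dependence on propensities in \cite[Prop.~C.2]{knj} cannot be removed. The likelihood weighting of \cite{song}, which is $t/(1-t)$ in this parametrization, escapes the theorem because it is not integrable. Every truncation of it to $t\le1-\delta$ is covered.

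\paragraph{Scope.}
Apart from Theorem~\ref{thm:div} and Remark~\ref{rem:finite}, the results concern population training near the truth. Models carry exact fields and exact conditionals. The unstable models are constructed, and we make no claim about typical neural networks. Proposition~\ref{prop:forced} does not cover methods that estimate propensities, train the completion model by a different loss, or change the loss on complete records. Finally, $\eta$ counts incomplete records rather than missing entries.

\section{Conclusion and Future Work}

Oracle completion makes the truth a stationary point of self-completed flow matching, but it does not make the truth attract. Under MCAR, every regular model is stable below the rate $2/(1+\Gamma)$ and some model is unstable above it. For log-concave data the worst case of this rate has order $\kappa^{-1/4}$. Under MAR the safe rate is zero, even for standard normal data.

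We leave two problems. One is whether $\eta_\kappa$ is the exact worst case for all log-concave laws. The other concerns independent masks in high dimension, where nearly every record is incomplete. There we do not know whether some entrywise rate depending only on $\kappa$ guarantees stability.

\begin{thebibliography}{99}\small
\bibitem{albergo} M. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.
\bibitem{bai} W. Bai, Y. Wang, W. Chen and H. Sun. An expectation-maximization algorithm for training clean diffusion models from corrupted observations. \emph{NeurIPS}, 2024.
\bibitem{bl} H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{cl} E. Coddington and N. Levinson. \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.
\bibitem{dlr} A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B} 39, 1977.
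\bibitem{elashoff} M. Elashoff and L. Ryan. An EM algorithm for estimating equations. \emph{J. Comput. Graph. Stat.} 13, 2004.
\bibitem{frahm} G. Frahm, K. Nordhausen and H. Oja. M-estimation with incomplete and dependent multivariate data. \emph{J. Multivariate Anal.} 176, 2020.
\bibitem{fkk} M. Fujisaki, G. Kallianpur and H. Kunita. Stochastic differential equations for the non linear filtering problem. \emph{Osaka J. Math.} 9, 1972.
\bibitem{diffem} D. Hosseintabar, F. Chen, G. Daras, A. Torralba and C. Daskalakis. DiffEM: Learning from corrupted data with diffusion models via expectation maximization. arXiv:2510.12691, 2025.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{knj} F. N. Khan, N. Z. Nahim and P. Ju. Flow matching with missing data. arXiv:2607.28698, 2026.
\bibitem{kholkin} S. Kholkin, K. Sokolov, D. Baranchuk, E. Burnaev and A. Korotin. Impute-EM: Native mixed-state diffusion models for heterogeneous data imputation. arXiv:2609.15284, 2026.
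\bibitem{kl} B. Klartag and J. Lehec. Bourgain's slicing problem and KLS isoperimetry up to polylog. \emph{Geom. Funct. Anal.} 32, 2022.
\bibitem{kp} B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.} 32, 2023.
\bibitem{lm} J.-L. Lions and E. Magenes. \emph{Non-Homogeneous Boundary Value Problems and Applications I}. Springer, 1972.
\bibitem{lipman} Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem{modi} C. Modi, J. Han, E. Vanden-Eijnden and J. Bruna. Generative modeling from black-box corruptions via self-consistent stochastic interpolants. Preprint, 2025.
\bibitem{rrz} J. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 1994.
\bibitem{rozet} F. Rozet, G. Andry, F. Lanusse and G. Louppe. Learning diffusion priors from observations by expectation maximization. \emph{NeurIPS}, 2024.
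\bibitem{song} Y. Song, C. Durkan, I. Murray and S. Ermon. Maximum likelihood training of score-based diffusion models. \emph{NeurIPS}, 2021.
\bibitem{umk} M. Uehara, T. Matsuda and J. K. Kim. Imputation estimators for unnormalized models with missing data. \emph{AISTATS}, 2020.
\bibitem{vdv} A. van der Vaart. \emph{Asymptotic Statistics}, Chapter 25. Cambridge University Press, 1998.
\end{thebibliography}

\appendix

\section{Standard Tools}

The four facts in this appendix are classical.

\begin{lemma}[Oblique projections]\label{lem:proj}
Let $\Pi\ne0,I$ be a linear idempotent on a real inner product space, with norm $\|\Pi\|\in[1,\infty]$. Then
\[
\inf_{f\ne0}\frac{\langle f,\Pi f\rangle}{\|f\|^2}=\frac{1-\|\Pi\|}{2}.
\]
\end{lemma}

\begin{proof}
Every vector lies in a plane spanned by unit vectors $x$ in the range and $y$ in the kernel. Let $c=\langle x,y\rangle\in(-1,1)$. For $f=ax+by$,
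\[
\frac{\|\Pi f\|^2}{\|f\|^2}=\frac{a^2}{a^2+2cab+b^2},\qquad
\frac{\langle f,\Pi f\rangle}{\|f\|^2}=\frac12+\frac12\,\frac{a^2-b^2}{a^2+2cab+b^2}.
\]
The first ratio has maximum $(1-c^2)^{-1}$. The last fraction has extreme values $\pm(1-c^2)^{-1/2}$, the generalized eigenvalues of its two quadratic forms. This proves the identity on each plane. Take the infimum over planes.
\end{proof}

\begin{lemma}[Filtering identity \cite{fkk}]\label{lem:filter}
Let $B_u$ be a standard Brownian motion independent of $X$, and let $Y_u=uX+B_u$. For $f\in\F$,
\[
\E\big[\E[f(X)\mid Y_u]^2\big]=\int_0^u\E\big|\Cov(f(X),X\mid Y_v)\big|^2\,dv .
\]
\end{lemma}

This is the It\^o isometry for the filtering equation $d\,\E[f\mid Y_u]=\Cov(f,X\mid Y_u)\cdot d\widetilde B_u$, where $\widetilde B$ is the innovation Brownian motion. Conditioning $X$ on $Y_u$ is the same as conditioning on the path up to time $u$.

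\begin{lemma}[Brascamp--Lieb inequality \cite{bl}]\label{lem:bl}
Under a probability density proportional to $e^{-V}$, with $V\in C^2$ and $\nabla^2V\succ0$, every square-integrable $C^1$ function $\varphi$ satisfies $\Var\varphi\le\E[\nabla\varphi^\top(\nabla^2V)^{-1}\nabla\varphi]$.
\end{lemma}

\begin{lemma}[Hermite polynomials \cite{janson}]\label{lem:hermite}
The orthonormal Hermite polynomials satisfy $h_j'=\sqrt j\,h_{j-1}$. If $\xi,\xi'$ are jointly normal with standard marginals and correlation $\varrho$, then $\E[h_j(\xi)\mid\xi']=\varrho^jh_j(\xi')$. For a Gaussian vector, let $\mathcal H_n$ be the span of the products of total degree $n$ of Hermite polynomials in independent standard linear coordinates. These spaces do not depend on the coordinates chosen, they decompose $L^2$ orthogonally, and conditioning on a subvector maps each into itself.
\end{lemma}

\section{Full Proofs of the Results in Sections~\ref{sec:self} and~\ref{sec:rates}}

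\subsection{Uniqueness, Linearization and the Metric}
\label{app:self}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Call a family of random variables \emph{smooth} if, for each $q<\infty$, it is $C^1$ into $L^q$ near $\theta=0$. Conditional expectations and products of smooth families are smooth, by Jensen's and H\"older's inequalities. The reciprocal of a positive smooth family is smooth if it is locally bounded in every $L^q$, by the identity $1/a-1/b=(b-a)/(ab)$. This applies to conditional expectations of $r_\theta$, because $1/\E[r_\theta\mid\cdot\,]\le\E[1/r_\theta\mid\cdot\,]$.

By Bayes' rule, $v_\theta=\E[r_\theta U\mid S]/\E[r_\theta\mid S]$. So $v_\theta$ is smooth and $\partial_iv_\theta|_0=Df_i$. Also $\E[r_\theta(v_\theta-U)\mid S]=0$, which gives
\begin{equation}\label{eq:stat}
\E_\theta\,\partial_ig_\theta(X)=2\,\E\big[r_\theta\,\partial_iv_\theta\cdot(v_\theta-U)\big]=0 .
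\end{equation}
The self-completed endpoint has density $c_\theta=\sum_\lambda\pi_\lambda\,r_\theta/\Pi_\lambda r_\theta$ relative to $p^\star$. This family is smooth. Since $\sum_\lambda\pi_\lambda=1$, it has $c_0=1$ and $\partial_jc_\theta|_0=f_j-Mf_j$. Subtracting \eqref{eq:stat} from \eqref{eq:G},
\[
G_i(\theta)=2\,\E\big[(c_\theta-r_\theta)\,\partial_iv_\theta\cdot(v_\theta-U)\big].
\]
This is continuous near $0$. In $L^2$ we have $c_\theta-r_\theta=-\sum_j\theta_jMf_j+o(|\theta|)$, while the remaining factor tends to $Df_i\cdot(v_0-U)$. Finally $\E[(Mf_j)(U-v_0)\mid S]=D(Mf_j)$, which proves the expansion.

For the extension, let $\chi(u)=1+\frac12\tanh(2u)$. It takes values in $(\frac12,\frac32)$, has bounded derivatives, and satisfies $\chi(0)=\chi'(0)=1$. Hence $r_{\theta,\zeta}=r_\theta\chi(\zeta f)/\E[r_\theta\chi(\zeta f)]$ is regular, with new score $f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forced}]
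Under $p_\theta$ and MAR,
\[
\E_\theta\psi^{\rm self}_\theta(O)=\sum_\lambda\E_\theta[\pi_\lambda\nabla_\theta g_\theta]=\E_\theta\nabla_\theta g_\theta=0
\]
by the tower property and \eqref{eq:stat}. Conversely, fix $\lambda\ne[d]$ and a measurable set $E$ of values of $x_\lambda$. Take $\pi_\lambda=\eta\mathbf 1_E$ and $\pi_{[d]}=1-\pi_\lambda$. Unbiasedness and \eqref{eq:stat} give
\[
\E_\theta\big[\mathbf 1_E(X_\lambda)\big(\psi_\theta(\lambda,X_\lambda)-\nabla_\theta g_\theta(X)\big)\big]=0 .
\]
Since $E$ is arbitrary, $\psi_\theta(\lambda,\cdot)$ is the conditional expectation in \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
Fix $T=t$ and let $\sigma=s/t$. Then $U=(X-X_t)/s$ and $X_t/t=X+\sigma X_0$. Therefore
\[
Df=s^{-1}\Cov(f,X\mid X+\sigma X_0)=s^{-1}\sigma^2\,\nabla Q_\sigma f,
\]
where the second equality follows by differentiating Bayes' formula. If $\B(f)=0$, then $Q_\sigma f$ is constant for some $\sigma>0$, and the constant is $\E f=0$. Gaussian convolution is injective, so $fp^\star=0$.

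Now let $w\equiv1$ and $C(v)=\E|\Cov(f,X\mid Y_v)|^2$ as in Lemma~\ref{lem:filter}. The pair $(X,Y_v/v)$ has the law of $(X,X+\sigma X_0)$ when $\sqrt v=1/\sigma=t/s$. By that lemma, Tonelli's theorem and $d(t/s)=dt/s^2$,
\[
\frac12\int_0^\infty\|Q_\sigma f\|^2d\sigma
=\frac12\int_0^\infty\frac{C(v)}{\sqrt v}\,dv
=\int_0^1\frac{C(t^2/s^2)}{s^2}\,dt=\B(f).\qedhere
\]
\end{proof}

\subsection{The Critical Rate}
\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $\varnothing\ne\lambda\subsetneq[d]$, the map $\Pi_\lambda$ is an idempotent on $(\F,\B)$ other than $0$ and $I$, because $p^\star$ has a density. Suppose first that $\eta<\eta^\star$, so that $\Gamma<\infty$. Lemma~\ref{lem:proj} gives $\B(f,\Pi_\lambda f)\ge\frac{1-\Gamma}2\B(f)$. This also holds for $\lambda=\varnothing$, where $\Pi_\lambda f=0$. Under MCAR of rate at most $\eta$, it follows that
\[
\B(f,Mf)\ge\Big(\pi_{[d]}+(1-\pi_{[d]})\frac{1-\Gamma}2\Big)\B(f)\ge\Big(1-\frac{\eta}{\eta^\star}\Big)\B(f).
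\]
For $f=\sum_i\theta_if_i$ the left side is $\theta^\top J\theta$, so the model is stable.

If $\eta>\eta^\star$, choose $\lambda$ attaining the maximum in $\Gamma$, and set $\pi_\lambda=\eta$ and $\pi_{[d]}=1-\eta$. By Lemma~\ref{lem:proj}, the infimum of $\B(f,Mf)/\B(f)$ is $1-\eta(1+\Gamma)/2<0$. Pick $f$ with $\B(f,Mf)<0$. Lemma~\ref{lem:lin} supplies a one-parameter model with score $f$, and it has $J<0$.
\end{proof}

\subsection{Log-Concave and Gaussian Data}
\label{app:kappa}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
All norms and inner products below are in $L^2$. Let $C^1_b$ be the bounded $C^1$ functions with bounded gradient. Let $L$ be the self-adjoint operator on $L^2(p^\star)$ given by the closure of the form $\E|\nabla\varphi|^2$ on $C_b^1$. By Lemma~\ref{lem:bl}, $L\succeq\alpha I$ on mean-zero functions. Put
\[
R_\sigma=(I+\sigma^2L)^{-1},\qquad
\mathcal I(f)=\int_0^\infty\langle f,R_\sigma f\rangle\,d\sigma=\frac\pi2\langle f,L^{-1/2}f\rangle .
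\]
The last equality is the spectral theorem, and $\mathcal I(f)<\infty$ for $f\in\F$.

\emph{Step 1: conditioning increases the Dirichlet energy by at most a factor $\kappa$.}
Write $x=(y,z)$ with $y=x_\lambda$. Let $\varphi\in C_b^1$ and let $e$ be a unit vector in the $y$ variables. Since $\nabla V$ grows at most linearly and $e^{-V}$ has Gaussian tails, we may differentiate under the integral:
\[
\partial_e\Pi_\lambda\varphi=\E[\partial_e\varphi\mid y]-\Cov(\varphi,\partial_eV\mid y).
\]
Lemma~\ref{lem:bl} for the conditional law gives $\Var(\varphi\mid y)\le\alpha^{-1}\E[|\nabla_z\varphi|^2\mid y]$ and
\[
\Var(\partial_eV\mid y)\le\E\big[e^\top V_{yz}V_{zz}^{-1}V_{zy}\,e\mid y\big]\le(\kappa-1)\alpha .
\]
The last bound holds because $V_{yy}\preceq\kappa\alpha I$ and the Schur complement $V_{yy}-V_{yz}V_{zz}^{-1}V_{zy}$ is at least $\alpha I$. By Cauchy--Schwarz,
\[
|\nabla\Pi_\lambda\varphi|\le\E[|\nabla_y\varphi|^2\mid y]^{1/2}+\sqrt{\kappa-1}\,\E[|\nabla_z\varphi|^2\mid y]^{1/2}\le\sqrt\kappa\,\E[|\nabla\varphi|^2\mid y]^{1/2}.
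\]
Thus $\Pi_\lambda\varphi\in C^1_b$ and $\E|\nabla\Pi_\lambda\varphi|^2\le\kappa\,\E|\nabla\varphi|^2$.

\emph{Step 2: upper bounds.}
For bounded $h$, let $\varphi(x)=Q_\sigma^*h(x)=\E h(x+\sigma X_0)$. Then $\varphi\in C^1_b$ and $\sigma\nabla\varphi(x)=\E[h(x+\sigma X_0)X_0]$. The constant $1$ and the coordinates of $X_0$ are orthonormal. Bessel's inequality, averaged over $x\sim p^\star$, therefore gives
\[
\|\varphi\|^2+\sigma^2\E|\nabla\varphi|^2\le\|h\|^2,
\]
where $\|h\|^2=\E h(X+\sigma X_0)^2$. That is, $\|R_\sigma^{-1/2}\varphi\|\le\|h\|$. By Step 1, also $\|R_{\sigma/\sqrt\kappa}^{-1/2}\Pi_\lambda\varphi\|\le\|h\|$. Now $\langle Q_\sigma f,h\rangle=\langle f,\varphi\rangle$ and $\langle Q_\sigma\Pi_\lambda f,h\rangle=\langle f,\Pi_\lambda\varphi\rangle$. Taking the supremum over $\|h\|\le1$ yields, for all $f\in L^2$,
\begin{equation}\label{eq:upper}
\|Q_\sigma f\|^2\le\langle f,R_\sigma f\rangle,\qquad
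\|Q_\sigma\Pi_\lambda f\|^2\le\langle f,R_{\sigma/\sqrt\kappa}f\rangle .
\end{equation}
Integrating and using \eqref{eq:metric}, for $f\in\F$,
\begin{equation}\label{eq:upper2}
2\B(f)\le\mathcal I(f),\qquad 2\B(\Pi_\lambda f)\le\sqrt\kappa\,\mathcal I(f).
\end{equation}

\emph{Step 3: lower bound.}
The law of $X$ given $X+\sigma X_0$ has a potential with Hessian at least $\sigma^{-2}I$. Lemma~\ref{lem:bl} gives
\begin{equation}\label{eq:post}
\|\varphi\|^2-\|Q_\sigma\varphi\|^2=\E\Var(\varphi\mid X+\sigma X_0)\le\sigma^2\E|\nabla\varphi|^2
\end{equation}
on $C^1_b$, and by closure on the form domain. Let $N_\sigma=R_\sigma-Q_\sigma^*Q_\sigma$. By \eqref{eq:upper}, $0\preceq N_\sigma\preceq R_\sigma$. Let $P_\sigma$ be the spectral projection onto $\{\sigma^2L\le1/9\}$. By \eqref{eq:post} and the inequality $(1+u)^{-1}-1+u\le u^2$ for $u\ge0$,
\[
P_\sigma N_\sigma P_\sigma\preceq P_\sigma(R_\sigma-I+\sigma^2L)P_\sigma\preceq\tfrac1{81}I .
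\]
Hence $\|P_\sigma N_\sigma f\|\le\|P_\sigma N_\sigma^{1/2}\|\,\|N_\sigma^{1/2}f\|\le\frac19\|R_\sigma^{1/2}f\|$. Since $P_\sigma Q_\sigma^*$ is a contraction,
\begin{equation}\label{eq:split}
\|P_\sigma R_\sigma f\|\le\|Q_\sigma f\|+\tfrac19\|R_\sigma^{1/2}f\| .
\end{equation}
For $f\in\F$, the spectral theorem gives
\[
\int_0^\infty\|P_\sigma R_\sigma f\|^2d\sigma=\langle f,L^{-1/2}f\rangle\int_0^{1/3}\frac{du}{(1+u^2)^2}\ge\frac{16}{81}\,\mathcal I(f),
\]
because the integral in $u$ equals $\frac12(\arctan\frac13+\frac3{10})>0.3108>8\pi/81$. Apply Minkowski's inequality in $L^2(d\sigma)$ to \eqref{eq:split}. This gives $\frac49\sqrt{\mathcal I(f)}\le\sqrt{2\B(f)}+\frac19\sqrt{\mathcal I(f)}$, so $\mathcal I(f)\le18\B(f)$. Together with \eqref{eq:upper2}, this proves \eqref{eq:sob} and $\B(\Pi_\lambda f)\le9\sqrt\kappa\,\B(f)$. Thus $\Gamma\le3\kappa^{1/4}$.

\emph{Step 4: the Gaussian constant.}
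Let the covariance have eigenvalues $\ell_1\le\dots\le\ell_d\le\kappa\ell_1$, and let $c=\kappa^{1/4}$. Use the Hermite basis in the standardized principal coordinates. By Lemma~\ref{lem:hermite}, $Q_\sigma$ maps this basis to an orthogonal family. The element of degrees $(n_1,\dots,n_d)$ has an image of squared norm $\prod_i(1+\sigma^2/\ell_i)^{-n_i}$. By \eqref{eq:metric}, $\B(f,f')=\langle Hf,f'\rangle$ for a bounded diagonal operator $H$ on mean-zero functions. Replacing every $\ell_i$ by $\ell_1$, or by $\kappa\ell_1$, shows that its eigenvalues on $\mathcal H_n$, $n\ge1$, lie in $[m_n,c^2m_n]$, where
\[
m_n=\tfrac12\sqrt{\ell_1}\int_0^\infty(1+u^2)^{-n}du .
\]
For $f\in\mathcal H_n$, the inequality $(H-m_n)(c^2m_n-H)\succeq0$ gives Kantorovich's bound
\[
2cm_n\|Hf\|\|f\|\le\|Hf\|^2+c^2m_n^2\|f\|^2\le m_n(1+c^2)\B(f).
\]
Since $2\Pi_\lambda-I$ is an $L^2$ isometry,
\[
2\B(f,\Pi_\lambda f)\ge\B(f)-\|Hf\|\|f\|\ge\Big(1-\frac{1+c^2}{2c}\Big)\B(f).
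\]
Both $H$ and $\Pi_\lambda$ preserve each $\mathcal H_n$, so the inequality between the outer terms extends to all of $\F$ by summation. Lemma~\ref{lem:proj} now gives $\Gamma\le(1+c^2)/(2c)$. Hence $\eta^\star\ge4c/(1+c)^2=\eta_\kappa$.
\end{proof}

\subsection{The Divergent Location Model}
\label{app:div}

\begin{proof}[Proof of Theorem~\ref{thm:div} and Remark~\ref{rem:finite}]
Let $C_t=t^2\Sigma+s^2I$. Gaussian regression gives
\[
v_\theta(x,t)=\theta b+(t\Sigma-sI)C_t^{-1}(x-t\theta b),\qquad \partial_\theta v_\theta=sC_t^{-1}b .
\]
At a fixed endpoint $x$ and time $t$, the mean of $v_\theta-U$ over $X_0$ is $sC_t^{-1}(\theta b-x)$. The substitution $u=t/s$ shows that $\int_0^1s^2C_t^{-2}dt=\int_0^\infty(I+u^2\Sigma)^{-2}du=\frac\pi4\Sigma^{-1/2}$. Therefore
\begin{equation}\label{eq:loc}
\partial_\theta g_\theta(x)=\tfrac\pi2\,b^\top\Sigma^{-1/2}(\theta b-x).
\end{equation}
Let $e_1,e_2$ be the coordinate vectors. The conditional mean of a completed record is $\E_\theta[X\mid O]=\E[X\mid O]+\theta\,b_\Lambda$. Here $b_\Lambda=0$ if nothing is missing, $b_\Lambda=b$ if everything is missing, and $b_\Lambda=e_j\,(e_j^\top\Sigma^{-1}b)/(e_j^\top\Sigma^{-1}e_j)$ if only coordinate $j$ is missing. Since $\E X=0$,
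\[
G(\theta)=\tfrac\pi2\,b^\top\Sigma^{-1/2}b\,(1-\mu)\theta,\qquad
\mu=\pi_\varnothing+\pi_{\{2\}}\mu_1+\pi_{\{1\}}\mu_2,
\]
where
\begin{equation}\label{eq:mu}
\mu_j=\frac{(b^\top\Sigma^{-1/2}e_j)(e_j^\top\Sigma^{-1}b)}{(b^\top\Sigma^{-1/2}b)(e_j^\top\Sigma^{-1}e_j)} .
\end{equation}
Let $c=\kappa^{1/4}$. Choose an orthonormal basis in which $e_1\propto(c^2,-1)$ and $e_2\propto(1,c^2)$. In that basis, set
\[
\Sigma=\operatorname{diag}(1,c^4),\qquad b=(1,c).
\]
Then $b^\top\Sigma^{-1/2}b=2$. The ratio \eqref{eq:mu} is unchanged by rescaling $e_j$, so
\[
\mu_2=\frac{(1+c)(1+c^{-1})}{2\cdot2}=\frac1{\eta_\kappa},\qquad
\mu_1=\frac{(c^2-c^{-1})(c^2-c^{-3})}{2(c^4+c^{-4})}\ge0 .
\]
This proves the formula for $G$.

By \eqref{eq:loc}, the loss on endpoints with mean $\bar x$ is minimized at $\frac12b^\top\Sigma^{-1/2}\bar x$. In the population this gives $\theta\mapsto\mu\theta$, which is (i). On a sample $O_1,\dots,O_N$ it gives $\theta\mapsto\hat\mu\theta+\xi$, with
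\[
\xi=\frac1{2N}\sum_{i=1}^Nb^\top\Sigma^{-1/2}\E[X\mid O=O_i].
\]
Given the patterns, the summands are independent centered Gaussians, and a complete record contributes positive variance. So a deterministic starting point is almost surely not the fixed point $\xi/(1-\hat\mu)$. This proves Remark~\ref{rem:finite}.

For (ii), the minibatch gradient at $\theta_n$ has conditional mean $G(\theta_n)$, for every batch size and every $K$. It can be written as an affine function of $\theta_n$ with integrable coefficients independent of $\theta_n$, so all iterates are integrable. With step sizes $\delta_n$,
\[
\E\theta_{n+1}=\big(1+\pi\delta_n(\mu-1)\big)\E\theta_n .
\]
Since $\sum_n\delta_n=\infty$, we get $\E\,W_2(p_{\theta_n},p^\star)=|b|\,\E|\theta_n|\ge|b|\,|\E\theta_n|\to\infty$.
\end{proof}

\begin{remark}[Score matching]\label{rem:sm}
For Hyv\"arinen's score matching loss, \eqref{eq:loc} becomes $b^\top\Sigma^{-2}(\theta b-x)$, so \eqref{eq:mu} holds with $\Sigma^{-2}$ in place of $\Sigma^{-1/2}$. The choices $\Sigma=\operatorname{diag}(1,c^2)$, $e_2\propto(1,c)$ and $b=(1,c^2)$ again give $\mu_2=(1+c)^2/(4c)$. The spectral radius in \cite[Sec.~4.2]{umk} can therefore be arbitrarily large at any positive MCAR rate.
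\end{remark}

\subsection{Nearly Normal Data}
\label{app:near}

\begin{proof}[Proof of Proposition~\ref{prop:near}]
We may assume $\varepsilon\le\frac12$. Let $\varphi(z)=\frac12(\cos z-e^{-1/2})$, which is even, bounded by $1$, and has standard normal mean zero. Set
\[
p_\omega(y,z)=\gamma(y,z)\big(1+\varepsilon\sin(\omega y)\varphi(z)\big),\qquad
f_\omega=\sin(\omega y)\,\gamma/p_\omega .
\]
Under $p_\omega$ the coordinates are standard normal and uncorrelated. Also $f_\omega$ has mean zero, $|f_\omega|\le2$, and $\Pi_{\{1\}}f_\omega=\sin(\omega y)$. By the Riemann--Lebesgue lemma, as $\omega\to\infty$,
\begin{equation}\label{eq:weak}
p_\omega\to\gamma,\qquad f_\omega\,p_\omega\to0,\qquad(\Pi_{\{1\}}f_\omega)\,p_\omega\to\tfrac\varepsilon2\varphi\,\gamma,
\end{equation}
when integrated against any bounded measurable function.

Write $\B_p$ for the form under data density $p$. For fixed $t$ and $x'\in\R^2$, let $k(x)$ be the $\N(tx,s^2I)$ density at $x'$, and let $u(x)=(x-x')/s$. Then $\B_p(f)$ is the integral over $(t,x')$ of
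\[
w(t)\Big(\int pk\Big)^{-1}\,\Big|\int fp\,uk-\frac{\int fp\,k\int p\,uk}{\int pk}\Big|^2 .
\]
The functions $k$ and $uk$ are bounded, so this expression converges pointwise along \eqref{eq:weak}. By Cauchy--Schwarz and $p_\omega\le2\gamma$, it is at most $8w(t)\int\gamma|u|^2k$ whenever $|f|\le2$. This bound is integrable in $(t,x')$. Dominated convergence gives
\[
\B_{p_\omega}(f_\omega)\to0,\qquad \B_{p_\omega}(\Pi_{\{1\}}f_\omega)\to\tfrac{\varepsilon^2}4\B_\gamma(\varphi)>0 .
\]
Hence $\Gamma\to\infty$ and $\eta^\star(p_\omega)\to0$.
\end{proof}

\subsection{Instability under MAR}
\label{app:mar}

\begin{proof}[Proof of Theorem~\ref{thm:mar}]
We use scores $f=a(y)h_j(z)$ with $a$ bounded and $j\ge1$. They lie in $\F$ and satisfy $\Pi_{\{1\}}f=0$. Hence
\begin{equation}\label{eq:M}
M(ah_j)=\big((1-\eta)a+\eta\,\Pi_-a\big)h_j,\qquad \Pi_-a=\mathbf 1_{(-\infty,0]}\,a .
\end{equation}

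\emph{Step 1: the form on product functions.}
Let $\tau=s/\sqrt{s^2+t^2}$ and $\varrho=\sqrt{1-\tau^2}$, so that $s\le\tau\le\sqrt2\,s$. Given $S$, each noised coordinate equals $m_i+\tau\xi_i$, with $\xi_i$ independent standard normal. At fixed $t$, the conditional means $m_i$ are independent $\N(0,\varrho^2)$. Let $\phi_\tau$ be the $\N(0,\tau^2)$ density and $a_\tau=a*\phi_\tau$. Then $\E a(m+\tau\xi)=a_\tau(m)$ and $\E[a(m+\tau\xi)\xi]=\tau a_\tau'(m)$. Using $U=(X-X_t)/s$ on the noised block and Lemma~\ref{lem:hermite},
\[
\frac{s}{\tau^2}\,D(ah_j)=
\begin{cases}
\big(a_\tau'(m_1)\,\varrho^jh_j(m_2/\varrho),\ \ a_\tau(m_1)\sqrt j\,\varrho^{j-1}h_{j-1}(m_2/\varrho)\big),&A=\{1,2\},\\
a_\tau'(m_1)\,h_j(Z),&A=\{1\},\\
a(Y)\sqrt j\,\varrho^{j-1}h_{j-1}(m_2/\varrho),&A=\{2\}.
\end{cases}
\]
In particular, product functions with different $j$ are $\B$-orthogonal. For $j\ge0$ define
\[
\mathcal E_j(a)=\int_0^1w(t)\,\mathcal E_{j,t}(a)\,dt,\qquad
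\mathcal E_{j,t}(a)=\frac{\tau^4}{s^2}\,\E\big[\varrho^{2j}a_\tau'(m_1)^2+j\varrho^{2j-2}a_\tau(m_1)^2\big],
\]
and let $\mathcal E_j(a,\tilde a)$ be the associated bilinear form. If $\nu_{12},\nu_1,\nu_2$ are the probabilities of the three blocks, then
\begin{equation}\label{eq:blocks}
\B(ah_j)=\nu_{12}\,\mathcal E_j(a)+\nu_1\,\mathcal E_0(a)+\nu_2\,\mathcal E_j(1)\,\E a(Y)^2 .
\end{equation}
The joint loss is the case $\nu_{12}=1$. Each $\mathcal E_j$ is positive definite on bounded functions of compact support, since $\mathcal E_j(a)=0$ forces $a_\tau$, and hence $a$, to be constant.

\emph{Step 2: $\Pi_-$ is unbounded for every $\mathcal E_j$.}
Fix $j\ge0$. Constants may depend on $j$. For $\varepsilon\in(0,1)$ let
\[
a^-=\varepsilon^{-1}\mathbf 1_{(-\varepsilon,0)},\qquad o=a^--\varepsilon^{-1}\mathbf 1_{(0,\varepsilon)},
\]
so that $\Pi_-o=a^-$. In Lebesgue norms, $\|o\|_2^2=2/\varepsilon$, and $o$ is the derivative of a tent function with $L^1$ norm $\varepsilon$. Young's inequality, applied to each of these two descriptions, gives
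\[
\|o_\tau\|_2^2+\|o_\tau'\|_2^2\le C\min(\varepsilon^{-1}\tau^{-2},\ \varepsilon^2\tau^{-5}).
\]
If $\tau\le\frac12$, the density of $m_1$ is at most $1$. If $\tau>\frac12$, the tent description gives $\|o_\tau\|_\infty+\|o_\tau'\|_\infty\le C\varepsilon$. In both cases,
\begin{equation}\label{eq:odd}
\mathcal E_{j,t}(o)\le C\min(\varepsilon^{-1},\ \varepsilon^2s^{-3}).
\end{equation}
This minimum has integral at most $3/2$ over $s>0$. It is at most $1/s$, and it tends to $0$ pointwise as $\varepsilon\to0$.

On the other hand, $(a^-_\tau)'\to\phi_\tau'$ pointwise as $\varepsilon\to0$. By Fatou's lemma,
\begin{equation}\label{eq:even}
\liminf_{\varepsilon\to0}\mathcal E_j(a^-)\ge\int_0^1w(t)\,\beta(t)\,dt,\qquad
\beta(t)=\frac{\tau^4}{s^2}\varrho^{2j}\,\E\phi_\tau'(m_1)^2>0 .
\end{equation}
For $s\le\frac14$, the density of $m_1$ is bounded below on $[-\tau,\tau]$, and $\int_{-\tau}^\tau(\phi_\tau')^2$ is a positive constant times $\tau^{-3}$. So $\beta(t)\ge C^{-1}/s$ there.

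If $\int_0^1w(t)s^{-1}dt=\infty$, then $\mathcal E_j(a^-)\to\infty$ by \eqref{eq:even}, while $\mathcal E_j(o)\le C\|w\|_\infty$ by \eqref{eq:odd}. If that integral is finite, then $\mathcal E_j(o)\to0$ by dominated convergence, while \eqref{eq:even} stays positive. In both cases $\mathcal E_j(\Pi_-o)/\mathcal E_j(o)\to\infty$. Lemma~\ref{lem:proj}, on the space of compactly supported step functions, now yields such a function $a_j$ with
\begin{equation}\label{eq:neg}
\mathcal E_j\big(a_j,\ (1-\eta)a_j+\eta\,\Pi_-a_j\big)<0 .
\end{equation}

\emph{Step 3: infinitely many negative directions.}
For the joint loss, \eqref{eq:M} and \eqref{eq:neg} show that $F_j=a_jh_j$ satisfies $\B(F_j,MF_j)<0$ for every $j\ge1$. The regression model with $a=a_1$ has $r_\theta=\exp(\theta a(y)z-\theta^2a(y)^2/2)$. It is regular with score $F_1$, so it is unstable.

For a conditional loss with $\nu_1>0$, take $F_j=a_0h_j$. For bounded $a$ we have $|a_\tau|\le\|a\|_\infty$ and $\tau|a'_\tau|\le\|a\|_\infty$. Also $j\tau^2\varrho^{2j-2}\le1$. Dominated convergence therefore gives $\mathcal E_j(a)\to0$ as $j\to\infty$. By the polarized form of \eqref{eq:blocks}, $\B(F_j,MF_j)$ converges to $\nu_1$ times the left side of \eqref{eq:neg} at index $0$. It is thus negative for all large $j$.

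In either case, \eqref{eq:M} and orthogonality in $j$ give $\B(F_i,MF_j)=0$ for $i\ne j$. So $\B(f,Mf)<0$ for every nonzero $f$ in an infinite-dimensional subspace of $\F$.

\emph{Step 4: adding one parameter.}
Take a regular model with scores $f_1,\dots,f_k$. The subspace of Step 3 contains a nonzero $f$ satisfying the $k$ linear conditions $\B(f_i,Mf)=0$. This $f$ is outside the span of the scores, since $\B(f,Mf)\neq0$. Extend the model by the score $f$ using Lemma~\ref{lem:lin}. The last column of the new matrix $J$ is $(0,\dots,0,\B(f,Mf))^\top$. Hence $\B(f,Mf)<0$ is an eigenvalue, and the extended model is unstable.
\end{proof}

\end{document}
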